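# Orthogonal Gradient Descent Can Diverge Without Task Shift: A Tight Quasi-Polynomial Law at Intermediate Training Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Gradient Descent (OGD) and its refinement OGD+ make the cross-task kernel vanish, so that predictions on earlier training samples never change. Analyses in the Neural Tangent Kernel (NTK) regime conclude from this that forgetting and generalization improve. We determine what can be guaranteed when training on each task stops at a finite time $t$. Our setting is a favorable one: the kernel is fixed and bounded by one, the target is noiseless with norm at most one, and all $T$ tasks draw their $n$ samples from *the same distribution*. We prove that, with high probability, forgetting and generalization error in the squared loss are at most $\exp(O(\frac tn\log(nT)\log T))$. We then show that this is tight once $t/n$ exceeds a large absolute constant. For such fixed $n,t$ and all large $T$, we construct a kernel and a distribution on which the generalization error and the peak forgetting are $\exp(\Omega(\frac tn\log^2T))$, with probability tending to one. On the same instance, forgetting in a loss bounded by $1$ tends to $1$. Removing the projection, or training each task to convergence, keeps the loss at $o(1)$.

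## 1 Introduction

In continual learning (CL), one model is trained on tasks that arrive in sequence. OGD (Farajtabar et al., 2020) protects earlier tasks by moving only in directions orthogonal to the model's gradients on earlier samples. With a fixed kernel and full memory, it leaves all earlier training predictions unchanged (Bennani et al., 2020).

Anonymous (n.d.) carries the NTK analysis of CL to intermediate training times and to the population loss. That work bounds forgetting and generalization error for vanilla CL and for OGD+. The OGD+ bounds lack the terms containing the cross-task kernel, and this is taken to show that OGD+ is the better method. The remaining terms, however, involve the residuals that the algorithm meets at each new task. It is natural to ask how far the bounds can be improved, and in particular whether these residuals can be controlled when the tasks are all alike.

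Two difficulties stand in the way. (1) A task that is stopped early leaves an error that the projection makes permanent. Later tasks must compensate for it, so the dynamics are no longer contractive. (2) With identical tasks, the samples arrive in random order. A lower bound cannot choose the order in which directions are frozen, and the covariance that remains unfrozen shrinks quickly.

We resolve both and obtain the worst-case growth up to an absolute constant in the exponent. Our contributions are the following.

- **Upper bound.** For identical noiseless tasks, OGD+ has squared loss at most $\exp(O(\frac tn\log(nT)\log T))$ with high probability, in any dimension (Theorem 1).
- **Matching lower bound.** If $t/n$ exceeds an absolute constant and $T$ is large, some kernel and distribution give generalization error and peak forgetting $\exp(\Omega(\frac tn\log^2T))$ (Theorem 2). No bound polynomial in $T$ is therefore possible.
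- **Catastrophic forgetting without task shift.** On that instance, forgetting in a bounded loss approaches its largest possible value, while vanilla CL has vanishing loss.

The results cover gradient flow, gradient descent and ridge-regularized updates.

**Table 1:** Guarantees for OGD in the NTK regime.

| Work | Population loss | Finite training time | Distinct tasks | Bound in $n,t,T$ only | Matching lower bound |
|---|---|---|---|---|---|
| Bennani et al. (2020) | ✓ | ✗ | ✓ | ✗ | ✗ |
| Doan et al. (2021) | ✗ | ✗ | ✓ | ✗ | ✗ |
| Anonymous (n.d.) | ✓ | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✗ | ✓ | ✓ (large $t/n$) |

**Related Work.** Table 1 lists the closest results. Appendix B discusses further work and the origins of the tools we use.

## 2 Preliminary

### 2.1 Problem Setup

We fix the tangent kernel and identify each input with its tangent feature $x\in\mathbb R^d$. The model is then $f_\theta(x)=\langle\theta,x\rangle$, initialized at $\theta_0=0$. An *instance* consists of a distribution $\mathcal D$ on the unit ball and a target $\theta^*$ with $\|\theta^*\|\le1$. Labels are $y=\langle\theta^*,x\rangle$.

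Task $k\in[T]$ consists of $n$ fresh independent samples from $\mathcal D$, which form the rows of $X_k\in\mathbb R^{n\times d}$. Let $\theta_k$ be the parameter after task $k$, and write

$$e_k=\theta_k-\theta^*,\qquad \Sigma=\mathbb E[xx^\top],\qquad L(\theta_k)=\tfrac12e_k^\top\Sigma e_k .$$

For identical tasks, the forgetting and overall generalization error of Anonymous (n.d.) are

$$F_k=L(\theta_k)-\frac1{k-1}\sum_{j<k}L(\theta_j),\qquad G_k=L(\theta_k).\tag{1}$$

Note that $F_k\le G_k$. We call $\max_{2\le k\le T}F_k$ the *peak forgetting*. We write $\bar L,\bar F_k,\bar G_k$ for the same quantities under the clipped evaluation loss $\min\{1,(f_\theta(x)-y)^2\}$, which is bounded and Lipschitz.

### 2.2 Kernel Regime for Orthogonal Updates

The *protected subspace* at task $k$ is the span of all samples from earlier tasks. Let $P_k$ be the projector onto its orthogonal complement. For a fixed kernel, OGD and OGD+ use this same projector, and the cross-task kernel $X_jP_kX_k^\top$ is zero for all $j<k$.

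Put $K_k=\frac1nX_kP_kX_k^\top$, whose eigenvalues lie in $[0,1]$. We study the update

$$\Delta_k:=\theta_k-\theta_{k-1}=-\tfrac1nP_kX_k^\top g(K_k)X_ke_{k-1},\tag{2}$$

where $g$ is any continuous function on $[0,1]$ satisfying

$$\frac{t}{1+ts}\le g(s)\le\min\Big\{t,\frac1s\Big\}.\tag{3}$$

This includes three standard rules.

- Projected gradient flow for time $t$ has $g(s)=(1-e^{-ts})/s$. This is the rule of Anonymous (n.d.), in a form that does not require $K_k$ to be invertible.
- Projected gradient descent with $j$ steps of size $\eta\le1$ has $g(s)=(1-(1-\eta s)^j)/s$ and $t=j\eta$.
- The ridge update of Bennani et al. (2020), suitably normalized, has $g(s)=t/(1+ts)$.

*Vanilla CL* is (2) with $P_k=I$. We write $\nu=t/n$ for the training time per sample.

Two facts follow from (2) and (3). Since $sg(s)^2\le t$,

$$\|\Delta_k\|^2\le\nu\|X_ke_{k-1}\|^2.\tag{4}$$

If $P_k=I$, then $e_k=(I-Sg(S))e_{k-1}$ with $S=\frac1nX_k^\top X_k$, so $\|e_k\|\le\|e_{k-1}\|$. Thus vanilla CL always has $\|e_k\|\le1$, and OGD+ has $\|e_1\|\le1$.

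## 3 Theoretical Result

**Theorem 1 (upper bound).** *For every instance, every $g$ satisfying (3) and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{k\le T}G_k\le\frac1\delta\exp\Big(6\,\frac tn\,\log\frac{16nT^2}{\delta}\,(1+\log T)\Big).$$

*The same bound holds for the peak forgetting.*

**Theorem 2 (lower bound).** *There are absolute constants $\nu_0,c_0>0$ with the following property. Fix $n$ and $t$ with $t/n\ge\nu_0$, and fix $g$ satisfying (3). For every sufficiently large $T$ there is an instance, with unit-norm features in dimension $O(n^3T^3)$, such that as $T\to\infty$:*

1. *With probability $1-o(1)$, OGD+ satisfies*
$$\min\Big\{G_T,\ \max_{2\le k\le T}F_k\Big\}\ge\exp\Big(c_0\,\frac tn\log^2T\Big).$$
2. *With probability $1-o(1)$, OGD+ satisfies $\bar F_T\ge1-o(1)$ and $\bar G_T\ge1-o(1)$.*
3. *Vanilla CL, and OGD+ trained to convergence on each task, have squared and clipped loss $o(1)$ after every task.*

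The proofs are in Appendices C and D. We have not optimized the constants: the proof gives $\nu_0=2\cdot10^9$ and $c_0=5\cdot10^{-12}$. Taking $\delta=1/4$ in Theorem 1 gives the following.

**Corollary 1.** *Let $t/n\ge\nu_0$, and let $T$ be large enough in terms of $n$ and $t$. The supremum over instances of the median of $G_T$ lies between $\exp(c_0\frac tn\log^2T)$ and $\exp(13\frac tn\log^2T)$. The same holds for the peak forgetting.*

### 3.1 The Impact of the Cross-Task Kernel

> **Q1:** Does a zero cross-task kernel guarantee less forgetting than vanilla CL?

Parts 2 and 3 of Theorem 2 show that it does not. The projection can raise forgetting from $o(1)$ to $1-o(1)$, although no earlier training prediction ever changes.

**Remark 1.** The OGD+ bounds of Anonymous (n.d., Theorem 5) are the vanilla bounds with the cross-task terms deleted. The residuals $\tilde Y_k$ in the surviving terms differ between the two algorithms, so this deletion does not rank them. By Theorem 2, no valid forgetting bound for OGD+ in the clipped loss can be uniformly nontrivial, even for identical noiseless tasks.

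### 3.2 The Impact of Training Time

> **Q2:** Does longer training bring OGD+ closer to its converged performance?

The converged algorithm is controlled by the covariance that remains unfrozen.

**Lemma 1.** *Let $P$ project onto the orthogonal complement of $N\ge1$ independent samples from $\mathcal D$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|P\Sigma P\|\le\frac{2\log(8N/\delta)}{N}.$$

**Remark 2.** If every task is trained to convergence, then $\theta_T$ interpolates all samples and lies in their span. Hence $e_T=-P_{T+1}\theta^*$, and Lemma 1 gives $G_T\le\log(8nT/\delta)/(nT)$. At finite $t$ and large $T$, Corollary 1 shows that the worst case instead grows exponentially with $t$. The limits $t\to\infty$ and $T\to\infty$ do not commute.

Divergence already occurs at moderate $t$ on one fixed distribution, if we ask only about the expectation.

**Proposition 1.** *For $n=1$ and gradient flow with $t\ge12$, there is an instance in $\ell^2$ and a constant $c_t>0$ such that $\mathbb E\,G_T\ge c_tT^{\alpha}$ for all $T\ge8$, where $\alpha=\log_2\frac{t-1.2}{10}>0$.*

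The proof, in Appendix E, shows the basic mechanism. Suppose a new sample has a frozen component that carries an error, and a free component of length about $\nu^{-1/2}$. Training then creates an error about $\sqrt\nu$ times larger in the free direction. Theorem 2 requires this to happen in the right order $\Omega(\nu\log^2T)$ times, with high probability.

## 4 The Hard Instance

Fix $\nu\ge\nu_0=2\cdot10^9$. All asymptotic notation refers to $T\to\infty$ with $n,t$ fixed. Set

$$\sigma=\nu^{-1/2},\qquad \varphi=\frac{2\cdot10^7}{\nu}\le0.01,\qquad R=\lfloor T^{0.01}\rfloor,\qquad D=3R^2,\qquad D'=(nT)^3,$$

$$\beta=\frac{\varphi}{\log R},\qquad m=\Big\lfloor\frac{0.01\log T}{\log(1+\beta)}\Big\rfloor,\qquad k_c=\lfloor T(1+\beta)^{c-m}\rfloor\quad(0\le c\le m).$$

Then $k_0\ge T^{0.99}-1$, $k_m=T$, and

$$m=(1+o(1))\,5\cdot10^{-12}\,\nu\log^2T.\tag{5}$$

For $0\le c<m$, *window $c$* consists of the tasks $k_c+1,\dots,k_{c+1}$.

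### 4.1 Layers and Links

Let $H=H_0\oplus\dots\oplus H_m$, with $H_c=\mathbb R^D$ for $c<m$ and $H_m=\mathbb R^{D'}$. We call the standard basis vectors of $H_c$ the *coupons of layer $c$*, and we call layer $m$ the *bulk*. The target is $\theta^*=D^{-1/2}(1,\dots,1)\in H_0$.

Each sample is determined by an independent *draw* of one of three kinds.

- Each coupon of a layer $c<m$ is drawn with probability $p_c$, where $(1-p_c)^{nk_c}=1/R$.
- For each $0\le c<m$, *clock $c$* is drawn with probability $T^{-0.1}/n$, together with a uniform number $u\in[0,1]$.
- With the remaining probability, a uniformly random bulk coupon is drawn.

Since $p_c\le\log R/(nk_c)$, the expected number of non-bulk coupons in a task is at most

$$mD\log R/k_0=T^{-0.97+o(1)}.\tag{6}$$

In particular, the bulk has mass $1-o(1)$.

Take independent Gaussian matrices $A_0,\dots,A_{m-1}$ and $B_0,\dots,B_m$ with $2R$ rows each, where $A_c$ and $B_c$ act on $H_c$. Their entries are independent $N(0,1/R)$, except that those of $B_m$ are $N(0,1/D')$. Let $V_c\subset H$ be the span of $H_{c-1}$ and the rows of the *link* $[A_c,\,-\sigma B_{c+1}]$, viewed as vectors in $H_c\oplus H_{c+1}$. For $c=0$, use the row space of $B_0$ in place of $H_{-1}$. Then $d_c:=\dim V_c\le D+2R$.

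The *ideal process* is (2) with two changes: clock draws produce the zero vector, and $V_c$ is added to the protected subspace immediately after task $k_c$.

**Lemma 2.** *In the ideal process, the bulk component of $e_k$ is zero for $k\le k_{m-1}$. With probability $1-o(1)$ over the draws and matrices, the bulk component of $e_T$ has norm at least $M:=2^{m-1}D^{-1/2}$, and a $1-o(1)$ fraction of its coordinates have absolute value at least $2$.*

**Remark 3.** When window $c$ opens, only about $3R$ of the $3R^2$ coupons in layer $c$ are still unseen. Each arrives at a rate of about $\log R/k_c$ per task, which is $\log R$ times the rate of a coupon that is typically unseen at that time. The link multiplies the error on each arriving coupon by order $\sqrt\nu$ and passes it to the next layer. A window of relative length $O(1/(\nu\log R))$ therefore suffices to double the error. This is where the second logarithm comes from.

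### 4.2 Clocks

We now make an i.i.d. stream protect $V_c$ on schedule. Let $w_c=\lfloor k_cT^{-0.1}\rfloor$. Add mutually orthogonal spaces $Z_c$, orthogonal to $H$, with orthonormal bases $z_{c,0},\dots,z_{c,w_c-1}$. Let $v_{c,1},\dots,v_{c,d_c}$ be an orthonormal basis of $V_c$. For $\varepsilon>0$, a draw of clock $c$ with number $u$ produces the unit vector in the direction

$$\sum_{j=0}^{w_c-1}u^jz_{c,j}+\varepsilon\sum_{j=1}^{d_c}u^{w_c+j-1}v_{c,j}.\tag{7}$$

The first $w_c$ such samples barely affect $H$, while any $w_c+d_c$ of them span $Z_c\oplus V_c$ exactly.

For fixed matrices and $\varepsilon$, this defines an instance with unit-norm features in dimension $O(n^3T^3)$. Let $\theta_k^\varepsilon$ be the OGD+ iterates on it.

**Lemma 3.** *There is an event of probability $1-o(1)$, depending only on the draws, on which the following holds. For every choice of the matrices and every $k\le T$, the iterate $\theta_k^\varepsilon$ converges to the ideal iterate as $\varepsilon\to0$.*

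## 5 Conclusion

For identical noiseless tasks with $t/n$ above an absolute constant, the worst-case generalization error and peak forgetting of OGD+ are $\exp(\Theta(\frac tn\log^2T))$ as $T\to\infty$. The growth comes from combining projection with incomplete training, since removing either one keeps the loss bounded. A guarantee of small population forgetting at intermediate times therefore needs assumptions beyond a zero cross-task kernel and similarity of tasks.

## References

Anonymous. Understanding the dynamics of forgetting and generalization in continual learning via the neural tangent kernel. Manuscript under double-blind review, n.d.

M. A. Bennani, T. Doan, and M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

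T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

S. Hung, A. Candocia, and M. A. Davenport. Forgetting in continual kernel ridge regression with a fixed coreset. arXiv:2612.18964, 2026.

T. Liang and B. Recht. Interpolating classifiers make few mistakes. arXiv:2101.11815, 2021.

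M. Liu, Z. Zhu, Z. Miao, and K. Fujisawa. Norm anchors make model edits last. arXiv:2602.02543, 2026.

Y. Min, N. Cho, and N. Azizan. ORFit: One-pass learning via bridging orthogonal gradient descent and recursive least-squares. arXiv:2207.13853.

M. Schliserman, G. Buzaglo, I. Evron, and D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

H. M. T. Sin, J. Wang, and A. Suzuki. Overlooked tangential dilemma in continual learning: Stability–plasticity dilemma in projection and regularization methods. arXiv:2612.43795, 2027.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

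## A Additional Statement

**Limitations.** Theorem 2 is a worst-case result. Its kernel is constructed and depends on $T$, and we make no claim about the NTK of a specified architecture. The construction uses exact projections, and we do not quantify $\varepsilon$. The threshold $\nu_0$ is large, and the order of growth for small $t/n$ remains open. Gradient-norm penalties are not covered.

## B Related Works

**Orthogonal updates.** Bennani et al. (2020) prove that OGD preserves training predictions in the NTK regime and give data-dependent generalization bounds. They also introduce, under the name OGD+, a variant that recomputes stored gradients. Doan et al. (2021) measure forgetting through an overlap matrix. The exact-fitting case in Remark 2 is recursive minimum-norm interpolation, studied by Liang & Recht (2021) and by Min, Cho & Azizan. Sin et al. (2027) analyze forgetting that occurs along the constraint set of a projection method in a two-task setting. To our knowledge, divergence of OGD on identically distributed tasks has not been shown before.

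**Stability and instability of other updates.** Without projection, realizable linear CL is nonexpansive (Evron et al., 2022), also with ridge regularization (Hung et al., 2026). Under random task orderings, its expected forgetting is $O(1/T)$ (Schliserman & Koren, 2026). Schliserman et al. (2026) exhibit persistent forgetting caused by nonconvexity, and Liu et al. (2026) analyze exponential norm growth in sequential model editing. Our failure occurs in a linear model with one fixed distribution.

**Tools.** Lemma 1 is a standard type of estimate. We prove it with the matrix Laplace transform method (Tropp, 2012) and the function $e^y-1-y$ used by Hsu et al. (2012). Amplification along a chain is the classical growth of errors in triangular systems (Higham, 2002). The threshold property of (7) is the Vandermonde argument behind secret sharing (Shamir, 1979).

## C Proof of Theorem 1

### C.1 Proof of Lemma 1

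We use Lemma 3.4 of Tropp (2012): independent random symmetric matrices $W_i$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iW_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{W_i}\Big).$$

Let $a=1-1/e$ and $Y=aN\Sigma-\sum_{i\le N}x_ix_i^\top$. Since $e^{-s}\le1-as$ on $[0,1]$, we have $\mathbb Ee^{-xx^\top}\preceq I-a\Sigma$. Hence $\log\mathbb Ee^{-xx^\top}\preceq-a\Sigma$. Treating $aN\Sigma$ as one more summand gives $\mathbb E\operatorname{tr}e^Y\le d$. With $\psi(y)=e^y-1-y\ge0$, it follows that

$$\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}Y=(1-a)N\operatorname{tr}\Sigma\le N.$$

Every $v$ in the range of $P$ has $v^\top Yv=aNv^\top\Sigma v$. Therefore $\operatorname{tr}\psi(Y)\ge\psi(aN\|P\Sigma P\|)$. By Markov's inequality, the right side is at most $N/\delta$ with probability at least $1-\delta$. Since $\psi(y)\ge e^y/2$ for $y\ge2$, this forces $aN\|P\Sigma P\|\le\log(8N/\delta)$. Finally, $a\ge1/2$. ∎

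### C.2 Bound on the Generalization Error

Condition on the first $k-1$ tasks. Write $e=e_{k-1}$, $P=P_k$, $X=X_k$, and
$$\lambda_k=\|P\Sigma P\|=\|\Sigma^{1/2}P\Sigma^{1/2}\|.$$

Since $\Delta_k$ lies in the range of $P$, inequality (4) gives

$$\mathbb E[\Delta_k^\top\Sigma\Delta_k]\le\lambda_k\nu\,\mathbb E\|Xe\|^2=t\lambda_k\,e^\top\Sigma e.$$

Since $\|g(K_k)\|\le t$, we have $|e^\top\Sigma\Delta_k|\le\frac tn\|XP\Sigma e\|\,\|Xe\|$. By Cauchy–Schwarz,

$$\mathbb E|e^\top\Sigma\Delta_k|\le t\,\|\Sigma^{1/2}P\Sigma e\|\,\|\Sigma^{1/2}e\|\le t\lambda_k\,e^\top\Sigma e.$$

Thus the conditional expectation of $L(\theta_k)$ is at most $(1+3t\lambda_k)L(\theta_{k-1})$. Consequently,
$$L(\theta_k)\Big/\prod_{j=2}^k(1+3t\lambda_j),\qquad k\ge1,$$
is a nonnegative supermartingale, with initial value $L(\theta_1)\le1/2$. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta/2$.

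Apply Lemma 1 for each $2\le j\le T$, with $N=n(j-1)$ and failure probability $\delta/(2T)$. With probability at least $1-\delta/2$,

$$\sum_{j=2}^T3t\lambda_j\le\frac{6t}{n}\log\frac{16nT^2}{\delta}\sum_{j=2}^T\frac1{j-1}\le\frac{6t}{n}\log\frac{16nT^2}{\delta}\,(1+\log T).$$

The two events give the bound on $G_k$. The bound on forgetting follows from $F_k\le G_k$. ∎

## D Proof of Theorem 2

We write $v^{(c)}$ for the component of $v$ in $H_c$. For a set $S$ of coupons, $v[S]$ denotes the restriction of a vector to those coordinates, and $B[S]$ the restriction of a matrix to those columns.

### D.1 Regular Draws

Let $U_c^-\supseteq U_c\supseteq U_c^+$ be the sets of layer-$c$ coupons that are unseen after tasks $k_{c-1}$, $k_c$ and $k_{c+1}$, respectively. At the two ends, set $U_0^-=U_0$ and $U_m^+=U_m$. Define

$$I_c=U_c\setminus U_c^+,\qquad J_c=U_c^-\setminus U_c.$$

The coupons of layers $c$ and $c+1$ that first appear in window $c$ are exactly $I_c\cup J_{c+1}$.

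Let $h=\lceil T^{0.6}\rceil$. Call task $k$ *quiet* if $|k-k_c|\le h$ for some $c<m$. For large $T$, these intervals are disjoint and lie inside $[1,T]$. We call the draws *regular* if the following hold.

- **(R1)** For all $c<m$: $\ 2.9R\le|U_c^+|\le|U_c^-|\le3.1R$ and $|I_c|\ge2\varphi R$.
- **(R2)** No task contains two non-bulk coupons, no quiet task contains one, and no bulk coupon is drawn twice.
- **(R3)** Clock $c$ is drawn at most $w_c$ times in the first $k_c-h$ tasks, and at least $w_c+D+2R$ times in the first $k_c+h$ tasks. All the numbers $u$ are distinct.

**The draws are regular with probability $1-o(1)$.**

For (R1), the number of layer-$c$ coupons unseen after task $k$ has mean $3R^{2-k/k_c}$. At $k=k_{c-1},k_c,k_{c+1}$, this equals $(3+o(1))R$ times $e^{\varphi}$, $1$ and $e^{-\varphi}$, respectively, uniformly in $c$. The variance is at most the mean, because $(1-2p)^N\le(1-p)^{2N}$ makes the indicators negatively correlated. By Chebyshev's inequality, all these counts are within $R^{2/3}$ of their means, except with probability $O(mR^{-1/3})=o(1)$. Since $\varphi\le0.01$ is fixed, (R1) follows.

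By (6), the failure probability of (R2) is at most
$$T\cdot T^{-1.94+o(1)}+m(2h+1)T^{-0.97+o(1)}+(nT)^2/D'=o(1).$$

For (R3), each clock count is binomial with variance at most $T^{0.9}$. Its mean is on the required side of the threshold by at least $(1-o(1))T^{0.5}$. Chebyshev's inequality gives total failure probability $O(mT^{-0.1})=o(1)$. The numbers $u$ are distinct almost surely.

### D.2 Proof of Lemma 2

Throughout this subsection, all iterates belong to the ideal process.

**Step 0: structure of a window.** Until the end of window $c$, each protected generator either lies in $H_0\oplus\dots\oplus H_{c+1}$ or is a coupon of a higher layer. The projector is therefore block diagonal with respect to this splitting. The higher layers start with zero error, and by (2) their error stays zero. In the same way, only layer $0$ moves before window $0$. Thus $e_k^{(c+1)}=0$ for $k\le k_c$, which includes the first claim of the lemma.

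During window $c$, a vector $v\in H_0\oplus\dots\oplus H_{c+1}$ lies in the range of $P_k$ exactly when it vanishes on all layers below $c$ and on all coupons seen so far, and satisfies

$$B_cv^{(c)}=0,\qquad A_cv^{(c)}=\sigma B_{c+1}v^{(c+1)}.\tag{8}$$

For $c\ge1$, the first equation is the previous link with layer $c-1$ frozen.

**Step 1: conditioning.** Fix regular draws. We use the following bound (Davidson & Szarek, 2001, Theorem II.13). If $N_1\ge N_2$, then all singular values of an $N_1\times N_2$ standard Gaussian matrix lie in
$$\big[\sqrt{N_1}-\sqrt{N_2}-b,\ \sqrt{N_1}+\sqrt{N_2}+b\big]$$
with probability at least $1-2e^{-b^2/2}$.

Take $b=0.03\sqrt R$. We have $\sqrt{2.9}-\sqrt2>0.28$, $\ 2-\sqrt{3.1}>0.23$ and $\sqrt2+\sqrt{3.1}<3.2$. Hence, with probability $1-o(1)$, for every $c$ for which the matrices are defined,

$$\|A_c[U_c]\|\le4,\qquad \|B_c[U_c^-]\|\le4,\qquad s_{\min}\big(B_c[U_c^+]\big)\ge\tfrac15,\qquad s_{\min}\begin{pmatrix}A_c[U_c]\\B_c[U_c]\end{pmatrix}\ge\tfrac15.\tag{9}$$

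The third matrix is wide and the fourth is tall. For $B_m$, the singular values in question are $1+o(1)$. We assume (9) in Steps 2–4.

**Step 2: new coupons can be fitted at bounded cost.** Consider a task $k$ in window $c$. Let $S\subseteq I_c\cup J_{c+1}$ be the set of coupons of layers $c$ and $c+1$ that first appear in it. Given $z$ supported on $S$, define $v\in H_c\oplus H_{c+1}$ by

$$v^{(c)}=z^{(c)}-B_c[U_c^+]^\dagger B_cz^{(c)},$$
$$v^{(c+1)}=z^{(c+1)}+B_{c+1}[U_{c+1}^+]^\dagger\big(\sigma^{-1}A_cv^{(c)}-B_{c+1}z^{(c+1)}\big).$$

Here $\dagger$ is the pseudoinverse, and the two corrections are supported on $U_c^+$ and $U_{c+1}^+$. The vector $v$ satisfies (8) and vanishes on all coupons seen before task $k$. It therefore lies in the range of $P_k$, and $v[S]=z[S]$. By (9),
$$\|v^{(c)}\|\le21\|z\|,\qquad \|v^{(c+1)}\|\le(21+420/\sigma)\|z\|.$$
In particular, $\|v\|\le500\|z\|/\sigma$.

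**Step 3: the errors left on new coupons are small.** By (R2), each coupon of $S$ occurs once in task $k$. Every other row of $X_k$ is either annihilated by $P_k$ or is a higher-layer coupon with zero residual. Such rows lie in separate blocks of $K_k$ and do not affect the update.

Let $X$ consist of the rows in $S$, and put $K=\frac1nXP_kX^\top$ and $z=\frac1ng(K)Xe_{k-1}$. Then

$$\Delta_k=-P_kX^\top z,\qquad e_k[S]=(I-Kg(K))Xe_{k-1}=n\big(g(K)^{-1}-K\big)z.$$

By (3), $0\le1/g(s)-s\le1/t$. Hence $\|e_k[S]\|\le\|z\|/\nu=\sigma^2\|z\|$. With $v$ from Step 2,
$$\|z\|^2=\langle Xv,z\rangle=-\langle v,\Delta_k\rangle\le500\|z\|\,\|\Delta_k\|/\sigma.$$
It follows that $\|e_k[S]\|\le500\sigma\|\Delta_k\|$.

The coordinates in $S$ never change again. Also, $\Delta_k$ belongs to the protected subspace of every later task, so the increments are mutually orthogonal. Let $\Xi=\theta_{k_{c+1}}-\theta_{k_c}$. Summing squares over the window gives

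$$\big\|e_{k_{c+1}}[I_c\cup J_{c+1}]\big\|\le500\sigma\|\Xi\|.\tag{10}$$

**Step 4: amplification.** The vector $\Xi$ is supported on $U_c\cup U_{c+1}^-$ and satisfies (8). By (9),

$$\|\Xi^{(c)}\|\le5\sigma\|B_{c+1}\Xi^{(c+1)}\|\le20\sigma\|\Xi\|.\tag{11}$$

Define $a_c=\|e_{k_c}[I_c]\|$. Since $e_{k_c}=e_{k_{c+1}}-\Xi$, inequalities (10) and (11) give $a_c\le520\sigma\|\Xi\|$.

By Step 0, $e_{k_{c+1}}^{(c+1)}=\Xi^{(c+1)}$. Using (10) and (11) again, together with $520\sigma\le1/2$,

$$\big\|e_{k_{c+1}}[U_{c+1}]\big\|\ge\|\Xi\|-\|\Xi^{(c)}\|-\|\Xi[J_{c+1}]\|\ge\frac{\|\Xi\|}2\ge\frac{\sqrt\nu}{1040}\,a_c.\tag{12}$$

**Step 5: the new error is spread evenly.** In this step we condition only on the draws. Let $O$ be an orthogonal map of the coordinates in $U_{c+1}$, extended by the identity. It fixes $\theta^*$ and every sample up to task $k_{c+1}$. It also fixes all generators of $V_0,\dots,V_c$, except the rows of link $c$.

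Replacing $B_{c+1}$ by $B_{c+1}O^\top$ therefore replaces $e_{k_{c+1}}$ by $Oe_{k_{c+1}}$. This replacement preserves the law of the matrices. So, given that $e_{k_{c+1}}[U_{c+1}]$ is nonzero, its direction is uniform on the sphere.

Suppose $c+1<m$. The fraction of its squared norm that lies on $I_{c+1}$ then has a Beta distribution with mean $\mu=|I_{c+1}|/|U_{c+1}|\ge\varphi/2$ and variance at most $2\mu^2/|I_{c+1}|$. The probability that the vector is nonzero and this fraction is below $\varphi/4$ is at most $8/|I_{c+1}|$. By (R1), these probabilities sum to $o(1)$.

Combining this with (12), with probability $1-o(1)$,

$$a_{c+1}\ge\frac{\sqrt{\varphi\nu}}{2080}\,a_c\ge2a_c\qquad(0\le c\le m-2).$$

**Step 6: the bulk.** Before window $0$, the parameter moves only along seen coupons. Hence $a_0=\sqrt{|I_0|/D}\ge D^{-1/2}$, and so $a_{m-1}\ge M$. Applying (12) with $c=m-1$ gives $\|e_T[U_m]\|\ge M$.

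By Step 5, the direction $\omega$ of this vector is uniform. A uniform unit vector in dimension $N\ge3$ satisfies $\Pr(|\omega_i|\le b)\le b\sqrt N$. The expected fraction of coordinates with $|\omega_i|<2/M$ is thus at most $2\sqrt{D'}/M$. By (5), this is smaller than any inverse power of $T$. Markov's inequality and $|U_m|\ge D'-nT$ complete the proof. ∎

### D.3 Proof of Lemma 3

Fix regular draws and the matrices. We argue by induction on $k$, the case $k=0$ being trivial. As $\varepsilon\to0$, each clock sample converges to a vector in $Z=\bigoplus_cZ_c$. The ideal error lies in $H$, so by the induction hypothesis the residuals of the clock samples in task $k$ tend to zero.

*Case 1: task $k$ is quiet.* By (R2), all its other samples are bulk coupons. Their ideal residuals are zero. For $k\le k_{m-1}$, this is Step 0 above. For $k_{m-1}<k\le k_{m-1}+h$, it holds because the intervening tasks are also quiet, so all their residuals vanish and the ideal process does not move.

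The ideal increment at task $k$ is therefore zero. By (4), the actual increment tends to zero, whatever the projector is.

*Case 2: task $k$ is not quiet.* By (R3) and the invertibility of Vandermonde matrices, the earlier samples of each clock behave in one of two ways.

- If $k_c<k$, they span exactly $Z_c\oplus V_c$.
- If $k_c>k$, there are at most $w_c$ of them, and their limits in $Z_c$ are linearly independent.

Let $E\subset H$ be the ideal protected subspace. The actual protected subspace is spanned by a fixed basis of $E\oplus\bigoplus_{k_c<k}Z_c$ together with the clock samples of the second kind. This family converges to a linearly independent family, so the projector converges. Its limit leaves $H$ and $Z$ invariant and equals the ideal projector on $H$.

The right side of (2) is continuous in the projector, the samples and the error. In the limit, the clock rows form a separate block of $K_k$ and have zero residual. The limiting increment is therefore the ideal one. ∎

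### D.4 Completing the Proof

By Fubini's theorem, we can fix the matrices so that, with probability $1-o(1)$, the draws are regular and the conclusions of Lemma 2 hold. By Lemma 3 and dominated convergence, we can then fix $\varepsilon>0$ so that, with probability $1-o(1)$, every $\theta_k^\varepsilon$ with $k\le T$ is within $1/T$ of its ideal counterpart. This defines the instance. We work on the intersection of these events.

**Part 1.** Each bulk coupon has probability at least $1/(2D')$. By (5),

$$G_T\ge\frac{(M-1)^2}{4D'}=\exp\big((2\log2+o(1))m\big)\ge\exp\big(6\cdot10^{-12}\,\nu\log^2T\big).$$

By (1), the running average of $L(\theta_1),\dots,L(\theta_k)$ increases by $F_k/k$ at step $k$. Hence

$$G_T=L(\theta_1)+\sum_{k=2}^{T-1}\frac{F_k}{k}+F_T.$$

Since $L(\theta_1)\le1/2$, the peak forgetting is at least $(G_T-\frac12)/(1+\log T)$. This proves Part 1 with $c_0=5\cdot10^{-12}$.

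**Part 2.** The bulk has mass $1-o(1)$. For $k\le k_{m-1}$, all bulk errors are at most $1/T$, so $\bar L(\theta_k^\varepsilon)=o(1)$ uniformly in such $k$. At $k=T$, a $1-o(1)$ fraction of the bulk errors exceed $1$, so $\bar G_T\ge1-o(1)$. The last window contains only an $O(\beta)=o(1)$ fraction of the tasks, and $\bar L\le1$. Thus $\bar F_T\ge1-o(1)$.

**Part 3.** Both comparison algorithms have $\|e_k\|\le1$, by Section 2.2 and Remark 2. Their squared and clipped losses are therefore at most $\|\Sigma\|$. This is at most the largest coupon probability plus the total mass of the clocks, which is $o(1)$. ∎

## E Proof of Proposition 1

Let $q_1,q_2,\dots$ be the standard basis of $\ell^2$, and put $s=1.2/t\le0.1$ and $\theta^*=q_1$. Give probability $2^{-j}$ to the point $x_j$, where

$$x_1=\sqrt s\,q_1,\qquad x_j=\sqrt{1-s}\,q_{j-1}+\sqrt s\,q_j\quad(j\ge2).$$

Let $m=\lfloor\log_2T\rfloor-1\ge2$. Consider the event that the first $m$ distinct points to appear are $x_1,\dots,x_m$, in this order, and that they all appear by task $T$.

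Once $x_1,\dots,x_{j-1}$ have appeared, the next new point is $x_j$ with probability $1/2$. The waiting time for it has mean $2^{j-1}$ and is independent of which point it is. Given the order, the total waiting time thus has mean less than $2^m\le T/2$. By Markov's inequality, the event has probability at least $2^{-m-1}$.

On this event, repeated points cause no update. Training on $x_1$ leaves $\langle e,q_1\rangle=-e^{-1.2}$. When $x_j$ first appears with $2\le j\le m$, its projection is $\sqrt s\,q_j$ and its residual is $\sqrt{1-s}\,\langle e,q_{j-1}\rangle$. After the update (2),

$$\langle e,q_j\rangle^2=\gamma\langle e,q_{j-1}\rangle^2,\qquad \gamma=\frac{(1-s)(1-e^{-1.2})^2}{s}\ge0.4(t-1.2).$$

Training multiplies the residual at $x_m$ by $e^{-1.2}$, and this residual never changes afterwards. Its square is therefore $(1-s)e^{-4.8}\gamma^{m-2}$. Since $x_m$ has probability $2^{-m}$,

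$$\mathbb E\,G_T\ge2^{-2m-2}(1-s)e^{-4.8}\gamma^{m-2}\ge c_tT^{\log_2(\gamma/4)}\ge c_tT^\alpha.\qquad∎$$
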